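# Stochastic Matrix Factorization without Stored Coefficients: Tight Complexity Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic matrix factorization (SMF) algorithms save storage by discarding the $k\times n$ coefficient matrix and recomputing its columns on demand. We determine the cost of this choice, measured in proximal steps on the coefficient regularizer. Let $\kappa$ be the condition number of the coefficient subproblems and $\Delta\le n^{-1/2}$ the initial gap. For small $\epsilon$, every randomized algorithm with $nk$ bits of storage needs $\Omega(\min\{\sqrt{n\kappa},\epsilon^{-1/2}\}\Delta/\epsilon)$ steps to find an $\epsilon$-stationary dictionary. A multilevel variance-reduced algorithm attains this bound up to logarithmic factors, with storage nearly linear in the size of the dictionary. The best exponent of $1/\epsilon$ that holds uniformly in $\kappa$ is therefore $3/2$. It drops to at most $5/4$ once the coefficient matrix is stored.

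## 1 Introduction

Matrix factorization approximates a data matrix $Y\in\mathbb R^{d\times n}$ by the product of a dictionary $W\in\mathbb R^{d\times k}$ and a coefficient matrix $H\in\mathbb R^{k\times n}$. Stochastic algorithms [1, 2] avoid holding $H$ in memory. Whenever they draw a sample, they run an inner iteration to learn its coefficient vector, use that vector once, and forget it.

Zhao, Haskell and Feng [1] combined this scheme with variance reduction. They obtain an $\epsilon$-stationary dictionary with $O(n^{2/3}/\epsilon)$ samples, $O(n^{2/3}dk/\epsilon)$ operations and $O(dk)$ storage. Later gradient estimators reduce the number of samples to $O(n+\sqrt n/\epsilon)$ [3, 4]. The operation count, however, charges each sample for a constant number of inner iterations. The inexact analysis in [1] says how accurate the inner solutions should be, but not what that accuracy costs. We ask how small the total number of inner iterations can be when $H$ is not stored.

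**Main Contributions.** We work with bounded data and losses whose smoothness constant is fixed.

- We prove a lower bound of $\Omega(\min\{\sqrt{n\kappa},\epsilon^{-1/2}\}\Delta/\epsilon)$ inner iterations for all randomized algorithms with $nk$ bits of storage. Access to the data and all other computation are free (Theorem 1 and Corollary 1).
- We match this bound up to logarithmic factors with $\tilde O(dk)$ bits (Theorem 2). For large $\kappa$, this saves a factor $\sqrt n$ over computing every gradient in [3, 4] from scratch to accuracy $\sqrt\epsilon$.
- We show that storage is the obstacle. Keeping $H$ lowers the exponent $3/2$ to $5/4$ on the whole problem class, and to $1$ on our hard instances (Theorem 3).

**Related works.** The closest lower bound is due to Peng, Tang and Jia [5], who show that individually smooth finite sums require $\Omega(n+\sqrt n\Delta/\epsilon)$ component gradients. It treats a gradient as one unit of work. The exponent $3/2$ was known when fresh samples are unlimited [6], whereas we obtain it for $n\ll1/\epsilon$. Lower bounds involving an inner condition number are known for finite-sum minimax [7] and bilevel [8] problems. They concern other objectives and do not distinguish between storage budgets.

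Grazzi, Pontil and Salzo [9] point out the storage cost of warm starts and show that, for a fixed inner contraction factor, near-optimal rates in $\epsilon$ do not need them. Pan et al. [10] study how many stored solutions a warm-start predictor needs. Marsden et al. [11] prove storage–query tradeoffs for nonsmooth convex minimization.

Our proofs borrow several ideas. Gated chains come from [12], and spreading each hidden direction over all samples comes from [5]. The simulation of adaptive queries by block Krylov spaces follows [13, 14, 15]. Cutting a computation into phases and taking a union bound over memory states is the method of [16, 17]. Our algorithm combines nested variance reduction [18] with multilevel Monte Carlo [19, 20], and Theorem 3(a) uses the path-length argument of [23].

**Notations.** We write $\|\cdot\|$ for Euclidean and Frobenius norms, $\|\cdot\|_2$ for the spectral norm, and $\delta_{\mathcal X}$ for the indicator of a convex set. Positive constants $c,C$ depend at most on the constant $K$ of Section 3. The symbol $\tilde O$ hides powers of $\log(ndk/\epsilon)$, and $\epsilon\le1/2$ throughout. Labels starting with "S" refer to the supplemental material.

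## 2 Problem Formulation

Given samples $y_1,\dots,y_n\in\mathbb R^d$, the problem of [1] is
$$\min_{W\in\mathcal C}\big[f(W)=g(W)+\psi(W)\big],\qquad g=\frac1n\sum_{i=1}^n\ell_i,\qquad \ell_i(W)=\min_{h\in\mathcal H}\Phi_i(W,h),\tag{1}$$
where, after eliminating the outlier vector $r$,
$$\Phi_i(W,h)=\mathcal M(y_i-Wh)+\varphi(h),\qquad \mathcal M(v)=\min_{r\in\mathcal R}\tfrac12\|v-r\|^2+\phi(r).$$
As in [1], an algorithm *succeeds* if its output satisfies $\mathbb E\|\Gamma(W_{\rm final})\|^2\le\epsilon$, where
$$\Gamma(W)=\eta^{-1}\big(W-\operatorname{prox}_{\eta\psi+\delta_{\mathcal C}}(W-\eta\nabla g(W))\big).$$

The algorithm knows everything about the instance except $\varphi$. A *call* submits $v\in\mathbb R^k$ and $\gamma>0$, and receives
$$h^+=\operatorname{prox}_{\gamma\varphi+\delta_{\mathcal H}}(v)\quad\text{and}\quad\varphi(h^+).$$
Each inner iteration in [1] makes exactly one call.

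An algorithm with *$S$ bits of storage* makes a fixed number of calls and keeps a state in $\{0,1\}^S$ between them. Each query is a function of the state. The next state is a function of the current state and the exact reply. The output $W_{\rm final}\in\mathcal C$ is a function of the last state. These measurable functions are arbitrary, and may also depend on the call number and on a free random string.

## 3 Algorithm

**Assumptions.** Fix a constant $K\ge100$. For $\kappa\ge1$ and $\Delta\le1$, the class $\mathcal P(\kappa,\Delta)$ consists of the instances with the following properties.

- **(B1)** The functions $\psi,\varphi,\phi$ are finite, nonnegative and convex. The sets $\mathcal C,\mathcal H$ are compact and convex. The set $\mathcal R$ is closed and convex, $0\in\mathcal R$, and $\phi(0)=0$.
- **(B2)** The norms $\|y_i\|$, $\|h\|$ and $\|W\|_2$ are at most $K$ for all $i$, $h\in\mathcal H$ and $W\in\mathcal C$.
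- **(B3)** The function $\varphi$ is $(1/\kappa)$-strongly convex, and a given $W_0\in\mathcal C$ satisfies $f(W_0)-\min_{\mathcal C}f\le\Delta$.
- **(B4)** The minimizers $h_i(W)$ in (1) are $K$-Lipschitz on the set $\mathcal C^+$ of points of the affine hull of $\mathcal C$ within distance $1/K$ of $\mathcal C$.

By Danskin's theorem, $\nabla\ell_i(W)=-\nabla\mathcal M(y_i-Wh_i(W))\,h_i(W)^T$. The map $\nabla\mathcal M$ is $1$-Lipschitz and vanishes at $0$. Hence $\nabla\ell_i$ is bounded and $L$-Lipschitz on $\mathcal C^+$ for some $L=L(K)\ge1$. We set $\eta=1/(2L)$.

Let $\Pi$ be the orthogonal projection onto the directions of the affine hull of $\mathcal C$. A proximal step in a direction $V$ depends only on $\Pi V$.

*Remark 1.* These conditions imply the convexity and compactness assumptions of [1]. Lemma 1 of [1] also derives $L$ from the Lipschitz constant of $h_i$. Holding that constant fixed separates the cost of the inner iterations from the number of outer ones.

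**Learning coefficient vectors.** Fix $i$ and $W$. Starting from $x_0=h^0$, we use the accelerated iteration of [21] with $t_j=(j+1)/2$:
$$\begin{aligned}v_j&=(1-1/t_j)h^{j-1}+x_{j-1}/t_j,\\ h^j&=\operatorname{prox}_{\varphi/K^2+\delta_{\mathcal H}}\big(v_j+K^{-2}W^T\nabla\mathcal M(y_i-Wv_j)+e_j\big),\\ x_j&=t_jh^j-(t_j-1)h^{j-1}.\end{aligned}\tag{2}$$
The error $e_j$ accounts for forming the query from rounded copies of the last two replies.

**Algorithm Description.** Let $\rho=c\sqrt\epsilon$ for a small constant $c$, and let $\Lambda=\log_2(ndk/\rho)$. Let $J$ be the least nonnegative integer with $2^J\ge\min\{\sqrt n,1/\rho\}$. For $0\le j\le J$, let $G_i^j(W)$ be the deterministic estimate of $\Pi\nabla\ell_i(W)$ with error at most $2^j\rho$ provided by Lemma 1 below. Older snapshots receive larger batches and less accurate coefficient vectors.

> **Algorithm 1: SMF via Multilevel Variance Reduction**
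>
> For $t=0,\dots,N-1$, where $N=\lfloor\Delta/\rho^2\rfloor+1$:
>
> 1. For each $j=J,\dots,0$ such that $2^j$ divides $t$, set $U_j=W_t$ and draw $b_j=\lceil4^j\Lambda^2\rceil$ independent uniform indices $i$. Let $V_j$ be the average of $G_i^j(U_j)-G_i^{j+1}(U_{j+1})$. For $j=J$, omit the second term, and use every index once if $b_J\ge n$.
> 2. Set $\overline W_t=\operatorname{prox}_{\eta\psi+\delta_{\mathcal C}}\big(W_t-\eta\sum_jV_j\big)$.
> 3. Move from $W_t$ toward $\overline W_t$ by the distance $\min\{\rho,\|\overline W_t-W_t\|\}$, and round to obtain $W_{t+1}$.
>
> Output the iterate $W_t$ with the smallest $\|\overline W_t-W_t\|$.

*Remark 2.* To round a dictionary, cover the affine hull of $\mathcal C$ by closed cubes of diameter $\rho^3$. Replace the dictionary by a fixed minimizer of $\psi$ on the intersection of its cube with $\mathcal C$. This increases $f$ by at most $C\rho^3$. All other stored numbers are rounded to $O(\Lambda)$ bits.

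## 4 Complexity Analysis

**Hard instances.** Let $B\ge1$ be the number of bits allowed per entry of $H$. For a large absolute constant $C_0$, assume
$$n,\kappa\ge C_0,\qquad n\kappa\epsilon\le2^{-C_0B},\qquad C_0\sqrt n\,\epsilon\le\Delta\le n^{-1/2}.\tag{3}$$
We use a small absolute constant $c_1$ and large ones $C_1,C_2$, all chosen before $C_0$. Set
$$\mu=\frac2\kappa,\quad q=\Big\lfloor\frac{\sqrt\kappa}4\Big\rfloor,\quad \nu=2^{-C_1B},\quad \sigma=\frac{128\sqrt{n\epsilon}}{c_1},\quad T=\Big\lfloor\frac{\sqrt n\Delta}{900\sigma^2}\Big\rfloor,\quad D=\Big\lceil C_2\log\frac1\epsilon\Big\rceil.$$
Then $T=\Theta(\Delta/(\sqrt n\epsilon))$ and $\sigma\sqrt T\le1/30$. The ratio $\sigma/(\nu\sqrt\mu)$ can be made as small as we wish by increasing $C_0$.

Let $M$ be the least integer with $M\ge2(2q+2)^2\log_2(3\kappa)$ and $6qM\ge(T+1)D$. Put
$$m=6qM,\qquad d=k=(T+1)D+2m\le3m.$$

*A chain of $T$ hidden directions.* Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[3/4,\infty)$, and let $\Psi=1-\chi$. Draw independent uniform sign vectors $\theta_{i,t}\in\{\pm D^{-1/2}\}^D$ for $i\le n$ and $t\le T$. Let $s_t=n^{-1/2}\sum_i\theta_{i,t}$ and $\hat s_t=s_t/\|s_t\|$, with $\hat s_t=0$ if $s_t=0$. For $u=(u_1,\dots,u_T)\in(\mathbb R^D)^T$, define
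$$\bar u_t=\chi(\|u_t\|/2)u_t,\quad\alpha_t=\langle\hat s_t,\bar u_t\rangle,\quad\Psi_t=\Psi(\alpha_t),\quad\lambda_t=(1-\Psi_t)\prod_{l<t}\Psi_l,$$
$$F_0(u)=-\frac{8c_1}{\sqrt n}\sum_t\alpha_t\Psi_t,\qquad F_i(u)=-c_1\sum_t\lambda_t\langle\theta_{i,t},\bar u_t\rangle\quad(1\le i\le n).\tag{4}$$

*A hidden vector for each sample.* Define $w\in(0,1)$ by $(1-w)^2=4w\mu(2+\mu)$. For $1\le j\le M$, let
$$\omega_j=e^{2\pi\mathrm ij/M},\qquad e^{\mathrm i\vartheta_j}=\frac{\omega_j+w}{1+w\omega_j}.$$
Let $\Theta\in\mathbb R^{m\times m}$ be diagonal, with each $\vartheta_j$ repeated $6q$ times. Draw Haar orthogonal matrices $O_1,\dots,O_n$, independently of each other and of the signs. Define the orthogonal projectors
$$P_i=\frac12\begin{pmatrix}I+O_i(\cos\Theta)O_i^T&O_i(\sin\Theta)O_i^T\\O_i(\sin\Theta)O_i^T&I-O_i(\cos\Theta)O_i^T\end{pmatrix}.$$
Fix $y_0\in\mathbb R^m$ of norm $\sqrt\mu/8$. Let $z_i$ be the minimizer over $z=(z',z'')\in\mathbb R^{2m}$ of
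$$\tfrac12\|y_0-z'\|^2+\tfrac\mu2\|z\|^2+\tfrac12\|P_iz\|^2.\tag{5}$$
Comparison with $z=0$ gives $\|z_i\|\le1/8$.

*The regularizer.* Choose points $\tau_1,\dots,\tau_n\in\mathbb R^D$ of norm at most $20$ with pairwise distances at least $10$. They exist because a maximal such set has at least $2^D\ge n$ points, by volume. Write $h=(a,z,\tau)\in\mathbb R^{TD}\times\mathbb R^{2m}\times\mathbb R^D$, let $\varphi_0=\frac12\|a\|^2+\frac\mu2\|z\|^2$, and set
$$\varphi_i(a,z)=\varphi_0+\tfrac12\|P_iz\|^2+\max_{u\in\mathbb R^{TD}}\Big\{\sigma^2F_0(u)+\sigma^2\chi\Big(\frac{\|z-z_i\|}\nu\Big)F_i(u)-\tfrac12\|\sigma u-a\|^2\Big\},\tag{6}$$
$$\varphi(h)=\tfrac32\|\tau\|^2+\max\Big\{\varphi_0,\ \max_{1\le i\le n}\big[\varphi_i(a,z)+1-\|\tau-\tau_i\|^2\big]\Big\}.\tag{7}$$
Thus $F_i$ is visible only within distance $\nu$ of $z_i$.

*The known part.* Define $W(u)$ and the samples by
$$W(u)h=(\sigma\langle u,a\rangle,\ z',\ \tau,\ 0),\qquad y_i=(2,\ y_0,\ 4\tau_i,\ 0).$$
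Take $W_0=W(0)$, $\psi=\frac12\|\cdot\|^2$, $\phi=\|\cdot\|_1$, $\mathcal R=\mathbb R\times\{0\}^{d-1}$, and
$$\mathcal C=\{W(u):\|u_t\|\le1\text{ for all }t\},\qquad\mathcal H=\{\|a\|\le\tfrac14,\ \|z\|\le\tfrac14,\ \|\tau\|\le21\}.$$

### 4.1 Key Lemmas and Main Results

**Definitions.** Let $\mathcal G$ be the event that $1/2\le\|s_t\|\le2$ for all $t$. The *hard instances* are the outcomes in $\mathcal G$. The *truncation* $\varphi^t$ is obtained from $\varphi$ by setting $\hat s_l=0$ for all $l\ge t$. Put $n'=\lfloor n/2048\rfloor$.

**Lemma 1 (Inexact gradients).** *For an instance in $\mathcal P(\kappa,\Delta)$, $W\in\mathcal C$ and $h\in\mathcal H$,*
$$\|\Pi(\nabla_W\Phi_i(W,h)-\nabla\ell_i(W))\|^2\le C\,(\Phi_i(W,h)-\ell_i(W)).\tag{8}$$
*For $j\ge1$, iteration (2) satisfies*
$$\frac{j^2}{2K^2}\big(\Phi_i(W,h^j)-\ell_i(W)\big)+\|x_j-h_i(W)\|^2\le\|x_0-h_i(W)\|^2+4Kj^3\max_{l\le j}\|e_l\|.\tag{9}$$
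*For $\rho\le\zeta\le2$, one can compute $\Pi\nabla\ell_i(W)$ to accuracy $\zeta$ with $\tilde O(\min\{\sqrt\kappa,1/\zeta\})$ calls and $\tilde O(k)$ bits of working storage.*

**Lemma 2 (Properties of the hard instances).** *For every outcome, $\varphi$ and its truncations are $(1/\kappa)$-strongly convex, and their pieces satisfy $|\varphi_i|\le1/4$ on $\mathcal H$. The hard instances belong to $\mathcal P(\kappa,\Delta)$. On them, $\|\Gamma(W(u))\|^2\ge4\epsilon$ whenever $W(u)\in\mathcal C$ and $\alpha_T<3/4$.*

**Lemma 3 (What calls reveal).** *Consider calls to $\varphi$ or to a truncation.*

1. *Each query determines an index $i$ and a relatively open subset of $\mathcal H$ containing the reply. On that subset, all bracketed terms in (7) other than the $i$-th are negative, for every outcome and every truncation.*
2. *Say that the call hits $i$ if the reply computed with $F_i$ deleted from (6) satisfies $\|z-z_i\|\le\nu$. If the call does not hit $i$, that reply is the actual one.*
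3. *Fix the signs. A deterministic procedure that learns about $O_1,\dots,O_n$ only through $n'q$ calls hits more than $2n'$ distinct indices with probability at most $2^n\nu^{mn'/20}$.*

**Theorem 1 (Lower bound).** *Assume (3). The hard instances have $d=k=\tilde O(\kappa^{3/2}+\Delta/(\sqrt n\epsilon))$ and $\dim\mathcal C\le k$. Every randomized algorithm with at most $Bnk$ bits of storage that succeeds on all of them makes at least*
$$c\,\sqrt{n\kappa}\,\Delta/\epsilon$$
*calls, where $c>0$ is absolute.*

**Theorem 2 (Upper bound).** *Algorithm 1 succeeds on $\mathcal P(\kappa,\Delta)$. It uses $\tilde O(\dim\mathcal C+k)\le\tilde O(dk)$ bits of storage, and its number of calls is*
$$\tilde O\Big(\min\{\sqrt{n\kappa},\epsilon^{-1/2}\}\big(\Delta/\epsilon+\min\{\sqrt n,\epsilon^{-1/2}\}\big)\Big).$$

**Theorem 3 (Storing the coefficients).** *With $\tilde O(\dim\mathcal C+nk)$ bits of storage, an algorithm can succeed*

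*(a) on $\mathcal P(\kappa,\Delta)$, for every $\kappa$, with $O(n\Delta\epsilon^{-5/4}+n\epsilon^{-3/4})$ calls;*

*(b) on the hard instances with $\tilde O(n\sqrt\kappa+\sqrt n\Delta/\epsilon)$ calls.*

**Corollary 1 (Computational complexity).** *Let $n,\kappa\ge C_0$, $\epsilon\le c/n$ and $C_0\sqrt n\epsilon\le\Delta\le n^{-1/2}$. There is a dimension $d=k$, polynomial in $1/\epsilon$, with the following property. For every storage budget between that of Algorithm 1 and $nk$ bits, the optimal worst-case number of calls on the instances of $\mathcal P(\kappa,\Delta)$ with $\dim\mathcal C\le k$ is*
$$\tilde\Theta\big(\min\{\sqrt{n\kappa},\epsilon^{-1/2}\}\,\Delta/\epsilon\big).$$

*Remark 3.* Take $\Delta=n^{-1/2}$ and $\epsilon\le n^{-5}$, and leave $\kappa$ unrestricted. With $o(\log(1/\epsilon))$ bits per entry of $H$, Theorem 1 forces $\Delta\epsilon^{-3/2+o(1)}$ calls. Theorem 3(a) is smaller by a power of $\epsilon$. The storage threshold $nk$ is thus sharp up to logarithmic factors.

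### 4.2 Proof Sketches

Complete proofs appear in the supplemental material.

**Proof Sketch of Theorem 1.** To advance along the chain, an algorithm must find a vector correlated with $s_t$. This requires $\theta_{i,t}$ for a constant fraction of the samples, and reading $\theta_{i,t}$ requires reaching $z_i$. Doing so for that many samples within $n'q$ calls is so unlikely that it fails from all $2^S$ memory states at once. Each of the $T$ links therefore costs $\Omega(n\sqrt\kappa)$ calls.

Convexity lets us hide only a perturbation of size $O(1/\kappa)$ near $z_i$. The weights $\lambda_t$ keep $F_i$ bounded however long the chain is. This is what allows $\kappa$ to reach the order $1/(n\epsilon)$.

**Proof Sketch of Theorem 2.** One telescoping sum corrects both the age of a snapshot and the error of its coefficient vectors. At level $j$, both have size $2^j\rho$. The level draws about $4^j$ samples every $2^j$ iterations, at about $1/(2^j\rho)$ calls each. Every level thus costs about $1/\rho$ calls per iteration.

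**Proof Sketch of Theorem 3.** With warm starts, inequality (9) telescopes across dictionary updates, up to the path length of the dictionary. On the hard instances, it suffices to compute the vectors $z_i$ once.

**Proof of Corollary 1.** The class grows with $\kappa$. Apply Theorem 1 with $B=1$ and condition number $\min\{\kappa,2^{-C_0}/(n\epsilon)\}$. For the upper bound, apply Theorem 2 and use $\Delta/\epsilon\ge\sqrt n$. ∎

## 5 An Example and Limitations

Let $\epsilon=n^{-3/2}$, $\Delta=n^{-1/2}$ and $\kappa=c\sqrt n$. Then $d=k=\tilde O(n^{3/4})$, so for large $n$ Theorem 1 covers every algorithm with $\tilde O(dk)$ bits.

| Quantity on the hard instances | Order |
|---|---|
| Sample bound of [1] | $n^{5/3}$ |
| Optimal number of calls with $\tilde O(dk)$ bits | $\tilde\Theta(n^{7/4})$ |
| Calls that suffice with $\tilde O(nk)$ bits | $\tilde O(n^{3/2})$ |

Hence the operation count of [1] necessarily hides a dependence on $\kappa$. No inner solver, error schedule or gradient estimator removes it within the same storage.

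The lower bound concerns the general framework, with $\varphi$ accessed through its proximal operator. It does not cover algorithms that exploit a formula for $\varphi$, such as the $\ell_1$ norm. For $\Delta>n^{-1/2}$, it applies only with $n^{-1/2}$ in place of $\Delta$. We do not know whether the exponent $5/4$ is optimal.

---

# Supplemental Material

## S-1 Proof of Theorem 1

The dimension bounds follow from the definitions. Since $Tn'q=\Theta(\sqrt{n\kappa}\Delta/\epsilon)$, it suffices to defeat an algorithm that makes $Tn'q$ calls. Divide the calls into $T$ phases of length $n'q$.

In the *truncated run*, calls in phase $t$ are answered with $\varphi^t$. To each call we attach the maximizer $u$ in the truncated formula (6), for the index of the call and at its reply. To the output $W(u)$ we attach $u$, and we count it as part of phase $T$.

**Step 1: few indices are hit in each phase.** Fix the signs and the random string. For each starting state, phase $t$ is a deterministic procedure as in Lemma 3(3). Take a union bound over all phases and all starting states. The probability that some phase hits more than $2n'$ distinct indices is at most
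$$T\,2^{S}\,2^n\,\nu^{mn'/20}\le1/8.$$
The inequality holds for large $C_1$, because $S\le3Bnm$, $T\le m$ and $n'\ge n/4096$. This covers the actual starting states, however they depend on the $O_i$.

**Step 2: no attached point runs ahead.** Fix $t$, the matrices $O_i$, the random string, and the signs $\theta_{i,l}$ with $l<t$. These determine the state at the start of phase $t$.

In $\varphi^t$, the function $F_0$ is now determined. The only further signs on which $F_i$ depends are $\theta_{i,t}$, since $\lambda_l=0$ for $l>t$. By Lemma 3(1) and (2), we can run the phase while revealing $\theta_{i,t}$ only when $i$ is first hit. Stop before more than $2n'$ indices are revealed.

In order of appearance, the revealed vectors are independent and uniform. A sum $X$ of at most $2n'$ independent signs satisfies $\mathbb Ee^{X^2/(8n')}\le\sqrt2$. By Markov's inequality, except with probability $2n'e^{-D/2}$, all partial sums of the revealed vectors have norm at most $2\sqrt{2n'}\le\sqrt n/16$. Since $\|\bar u_t\|\le3/2$, they then contribute at most $3/32$ to $\langle s_t,\bar u_t\rangle$.

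An attached point is determined by what has been revealed when it is produced. The remaining signs are conditionally independent and uniform. For each $l\ge t$, their contribution to $\langle s_l,\bar u_l\rangle$ is a weighted sum of signs whose squared weights total at most $9/(4D)$. By Hoeffding's inequality, it exceeds $1/8$ with probability at most $e^{-D/288}$.

Finally, $\|s_t\|^2$ is an average of $D$ independent squares of unit-variance, uniformly sub-Gaussian variables. Bernstein's inequality gives $\Pr(\mathcal G^c)\le2Te^{-cD}$.

Since $n,q,T\le1/\epsilon$, these failure probabilities total at most $1/8$ for large $C_2$. With probability at least $3/4$, therefore, $\mathcal G$ holds and every point attached in any phase $t$ satisfies
$$\alpha_l<1/2\quad\text{for all }l\ge t.\tag{S-1}$$
Here $\alpha_l$ is computed with the true $\hat s_l$.

**Step 3: the truncated run is the true run.** Suppose (S-1) holds. Consider a call in phase $t$ with index $i$, reply $h^+$ and attached point $u$. Near $u$, the true and truncated maximands in (6) coincide. Both are strongly concave by Lemma S-1, and their maximizers depend continuously on $(a,z)$. Thus the true and truncated $\varphi_i$ agree near $h^+$.

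By Lemma 3(1), $\varphi$ and $\varphi^t$ also agree near $h^+$ in $\mathcal H$. A local minimizer of a convex proximal problem is its global minimizer, so the true reply is the same. By induction, the two runs coincide.

The output then has $\alpha_T<1/2$, and Lemma 2 gives $\|\Gamma(W_{\rm final})\|^2\ge4\epsilon$. By averaging, some hard instance has $\mathbb E\|\Gamma(W_{\rm final})\|^2\ge3\epsilon$. ∎

## S-2 Proof of Theorem 2

**Estimation error.** Let $E_t=\|\sum_jV_j-\Pi\nabla g(W_t)\|$ at iteration $t$, and let $E=\max_{t<N}E_t$.

Fix $t$. The current $V_j$ was computed at time $2^j\lfloor t/2^j\rfloor$, after the current $V_{j+1}$. The conditional means of the $V_j$ telescope to $\frac1n\sum_iG_i^0(W_t)$, which is within $\rho$ of $\Pi\nabla g(W_t)$.

Each rounded step has length at most $2\rho$, so $\|U_j-U_{j+1}\|\le2^{j+1}\rho$. For $j<J$, each term averaged in $V_j$ therefore has norm at most $(2L+3)2^j\rho$. If level $J$ is sampled, then $2^J\rho\ge1$, and its terms also have norm at most $C2^J\rho$.

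The sampling error is thus a sum of martingale differences, one for each drawn index, whose squared bounds total at most
$$C\sum_{j\le J}4^j\rho^2/b_j\le C\rho^2/\Lambda.$$
Lemma S-4, a union bound over $t$, and $\log(2N)\le C\Lambda$ give $\mathbb EE^2\le C\rho^2$. Rounding the running sums adds at most $\rho$ to $E$.

**Descent.** Put $\zeta_t=\|\overline W_t-W_t\|$ and $V=\sum_jV_j$. Optimality of the proximal step gives
$$\langle V,\overline W_t-W_t\rangle+\psi(\overline W_t)-\psi(W_t)\le-\zeta_t^2/\eta.$$
Suppose $\zeta_t/\eta>E+3L\rho$. Then $\zeta_t>\rho$, so the step has length $\rho$ before rounding. Convexity of $\psi$ and smoothness of $g$ give
$$f(W_{t+1})\le f(W_t)-\rho\,(\zeta_t/\eta-E-L\rho/2)+C\rho^3\le f(W_t)-\rho^2.$$
This cannot hold for all $t<N$, since $N\rho^2>\Delta$.

Nonexpansiveness of the proximal operator gives $\|\Gamma(W_t)\|\le\zeta_t/\eta+E_t$. Hence $\|\Gamma(W_{\rm final})\|\le2E+C\rho$. The algorithm succeeds when the constant in $\rho$ is small enough.

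**Cost.** Level $j$ is refreshed at most $N2^{-j}+1$ times. By Lemma 1, the number of calls is
$$\tilde O\Big(\sum_{j\le J}(N2^{-j}+1)\,4^j\min\{\sqrt\kappa,\,2^{-j}/\rho\}\Big)=\tilde O\big((N+2^J)\min\{\sqrt{n\kappa},1/\rho\}\big).$$
The algorithm stores $O(J+1)$ points and directions of the affine hull of $\mathcal C$, together with one run of (2). ∎

## S-3 Proof of Theorem 3

**(a)** Keep a vector $x_{i,t}\in\mathcal H$ for each sample. At iteration $t$, run $j$ steps of (2) from $x_{i,t}$ for every $i$. Let $x_{i,t+1}$ be the projection of the resulting $x_j$ onto $\mathcal H$. Average the gradients $\Pi\nabla_W\Phi_i(W_t,h^j)$ and take a full proximal step with step size $\eta$. After $N$ iterations, output a uniformly random iterate among $W_0,\dots,W_{N-1}$.

First ignore rounding. Let $E_t$ be the gradient error and $\zeta_t$ the step length, and put $X=\sum_t\zeta_t^2$ and $Z=\sum_tE_t^2$. By (B2) and (B4),
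$$\|x_{i,t+1}-h_i(W_{t+1})\|^2\le\|x_{i,t+1}-h_i(W_t)\|^2+4K^2\zeta_t.$$
Summing (9) over $t$ and applying (8) gives
$$Z\le Cj^{-2}\Big(1+\sum_t\zeta_t\Big)\le Cj^{-2}(1+\sqrt{NX}).$$
The descent inequality $f(W_{t+1})\le f(W_t)+E_t\zeta_t-\frac32L\zeta_t^2$ gives $X\le C(\Delta+Z)$. Combining the two bounds by Young's inequality, we obtain
$$\frac1N\sum_{t<N}\|\Gamma(W_t)\|^2\le\frac{C(X+Z)}N\le C\Big(\frac\Delta N+\frac1{Nj^2}+\frac1{j^4}\Big).$$
Rounding as in Remark 2 adds $O(\rho^3)$ to each one-step inequality, and hence to this bound. Now take $j=\lceil C\epsilon^{-1/4}\rceil$ and $N=\lceil C(\Delta/\epsilon+\epsilon^{-1/2})\rceil$. The algorithm makes $nNj$ calls.

**(b)** Use restarts of (2), as in Section S-4, to compute and store vectors $\hat z_i$ with $\|\hat z_i-z_i\|\le\nu/4$. This takes $\tilde O(n\sqrt\kappa)$ calls.

By Section S-5, the nonzero part of $\Pi\nabla\ell_i(W(u))$ is $-a_i(u)^T$. The vector $a_i(u)$ has norm at most $1/10$ and minimizes
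$$a\mapsto\varphi(a,\hat z_i,\tau_i)-\sigma\langle u,a\rangle.$$
By (S-2) and Lemma S-1, this function has Hessian between $\frac45I$ and $\frac43I$. Gradient descent from $0$ with unit step therefore converges at an absolute linear rate and stays in the ball of radius $1/5$.

At these interior points of $\mathcal H$, a call with small $\gamma$ provides $(v-h^+)/\gamma=\nabla\varphi(h^+)$, which approximates $\nabla\varphi(v)$ as closely as needed. Each $G_i^j$ thus costs $\tilde O(1)$ calls. Algorithm 1 evaluates $\tilde O((N+2^J)2^J)=\tilde O(\sqrt n\Delta/\epsilon)$ of them. ∎

## S-4 Proof of Lemma 1

The function $Q(W')=\Phi_i(W',h)-\ell_i(W')$ is nonnegative. On $\mathcal C^+$, its gradient is bounded by $C$ and is $C$-Lipschitz. For a small constant $c$, the point $W'=W-c\Pi\nabla Q(W)$ lies in $\mathcal C^+$ and satisfies
$$0\le Q(W')\le Q(W)-\tfrac c2\|\Pi\nabla Q(W)\|^2.$$
This proves (8).

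For (9), we follow [21, 22]. Write $\Phi=\Phi_i(W,\cdot)$ and $h^*=h_i(W)$. The smooth part of $\Phi$ is convex and $K^2$-smooth. Optimality of $h^j$ therefore gives, for all $h\in\mathcal H$,
$$\frac2{K^2}\big(\Phi(h^j)-\Phi(h)\big)\le\|v_j-h\|^2-\|h^j-h\|^2+4K\|e_j\|.$$
Take $h=(1-1/t_j)h^{j-1}+h^*/t_j$ and multiply by $t_j^2$. With $\Delta_j=\Phi(h^j)-\Phi(h^*)$, convexity yields
$$\frac2{K^2}\big(t_j^2\Delta_j-(t_j^2-t_j)\Delta_{j-1}\big)\le\|x_{j-1}-h^*\|^2-\|x_j-h^*\|^2+4Kt_j^2\|e_j\|.$$
Since $t_1=1$ and $t_j^2-t_j\le t_{j-1}^2$, summation proves (9).

By (8) and (9), $O(1/\zeta)$ steps from $0$ give accuracy $\zeta$. Alternatively, $\Delta_j\ge\|h^j-h^*\|^2/(2\kappa)$, so $\lceil4K\sqrt\kappa\rceil$ steps halve the distance to $h^*$, up to rounding. Restarting $O(\Lambda)$ times then suffices, and we use the cheaper method.

Each query is a $3$-Lipschitz function of the last two replies, measured by the larger of their errors. Hence $O(\Lambda)$ bits per entry make the error term in (9) smaller than $\rho^3$. ∎

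## S-5 Proof of Lemma 2

**Convexity.** Substitute $\sigma u=a+v$ in (6). For fixed $v$, consider the maximand as a function of $(a,z)$. By Lemma S-1, its $aa$, $az$ and $zz$ Hessian blocks have norms at most $1/4$, $C\sigma/\nu$ and $C\sigma^2/\nu^2$.

Since $\sigma/(\nu\sqrt\mu)$ is small, this Hessian is at least $-\operatorname{diag}(\frac12I,\frac\mu2I)$. Thus $\varphi_i$ is a supremum of $(\mu/2)$-strongly convex functions, and the same follows for $\varphi$. On $\mathcal H$, we have $|\varphi_i|\le3/32+2\sigma^2T\le1/4$. Lemma S-1 also covers the truncations, so both conclusions hold for them.

**The coefficient vectors.** Conditions (B1) and (B2) are immediate. Let $W(u)\in\mathcal C^+$, so that $\sigma\|u\|\le1/30+1/100$. On $\mathcal H$, the first entry of $y_i-W(u)h$ exceeds $1$. Therefore
$$\mathcal M(y_i-W(u)h)=\tfrac32-\sigma\langle u,a\rangle+\tfrac12\|y_0-z'\|^2+\tfrac12\|4\tau_i-\tau\|^2.$$
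Keeping only the $i$-th bracketed term in the maximum in (7) gives a convex lower bound on $\Phi_i$. Where $\|z-z_i\|<\nu/2$, this lower bound separates in $a$, $z$ and $\tau$.

Its $\tau$-part is minimized at $\tau_i$. Its $z$-part is (5), which is minimized at $z_i$. Its $a$-part is
$$\max_{u'}\Big\{\sigma\langle u',a\rangle-\sigma^2\big(\tfrac12\|u'\|^2-F_0(u')-F_i(u')\big)\Big\}-\sigma\langle u,a\rangle.\tag{S-2}$$
By the Fenchel–Young equality, (S-2) has minimum $\sigma^2(F_0(u)+F_i(u)-\frac12\|u\|^2)$, attained at
$$a_i(u)=\sigma\big(u-\nabla F_0(u)-\nabla F_i(u)\big),\qquad\|a_i(u)\|\le\sigma\|u\|+2\sigma\sqrt T<1/4.$$
At $\tau=\tau_i$, the $i$-th term attains the maximum in (7). Hence $h_i(W(u))=(a_i(u),z_i,\tau_i)$. This map is $\frac54$-Lipschitz in $W$, which proves (B4).

**The objective.** Since $\psi(W(u))=\frac12\sigma^2\|u\|^2+\text{const}$, we have $f(W(u))=\sigma^2\bar F(u)+\text{const}$, where $\bar F=F_0+\frac1n\sum_{i\ge1}F_i$. On $\mathcal C$,
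$$\bar F(u)=-\frac{c_1}{\sqrt n}\Big(8\sum_t\alpha_t\Psi_t+\sum_t\lambda_t\langle s_t,u_t\rangle\Big).$$
We have $\lambda_t\ge0$ and $\sum_t\lambda_t\le1$. On $\mathcal G$, the parenthesis therefore lies in $[-2,8T+2]$. For $c_1\le1/12$, the initial gap is at most $\sigma^2T/\sqrt n\le\Delta$.

**The gradient mapping.** Suppose $\alpha_T<3/4$, and let $t$ be the first index with $\alpha_t<3/4$. As a function of $u_t$,
$$\sum_l\lambda_l\langle s_l,u_l\rangle=(1-\Psi_t)\langle s_t,u_t\rangle+\Psi_tZ,$$
where $Z$ does not depend on $u_t$ and $|Z|\le2$. Thus $\nabla_t\bar F=-\beta\hat s_t$, with
$$\beta=\frac{c_1}{\sqrt n}\Big[8\Psi_t+(1-\Psi_t)\|s_t\|+\Psi'(\alpha_t)\big(8\alpha_t+Z-\langle s_t,u_t\rangle\big)\Big]\ge\frac{c_1}{2\sqrt n}.$$
The last term in the bracket is nonnegative, because $\Psi'(\alpha_t)\ne0$ requires $\alpha_t>1/2$.

Put $\eta'=\eta/(1+\eta)$. The proximal step defining $\Gamma$ replaces $u_t$ by the projection $u_t^+$ of $u_t+\eta'\beta\hat s_t$ onto the unit ball. Let $G=\|u_t^+-u_t\|/\eta'$. Testing the projection inequality at $\hat s_t$ gives
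$$2G\ge\beta\big(1-\langle\hat s_t,u_t^+\rangle\big)\ge\beta(1/4-G).$$
Hence $G\ge\min\{1/8,\beta/16\}\ge c_1/(32\sqrt n)$. Finally, $\|\Gamma(W(u))\|\ge\sigma G/(1+\eta)\ge2\sqrt\epsilon$. ∎

## S-6 Proof of Lemma 3

**(1)** Write the query point as $v=(v_a,v_z,v_\tau)$. Let $\tau^\circ$ minimize $\frac32\|\tau\|^2+\frac1{2\gamma}\|\tau-v_\tau\|^2$ over $\|\tau\|\le21$. Let $i$ be the index of a nearest $\tau_i$ to $\tau^\circ$, with ties broken by a fixed rule.

On $\mathcal H$, the maximum in (7) lies in $[0,5/4]$. Strong convexity therefore forces the reply to satisfy $\frac32\|\tau-\tau^\circ\|^2\le5/4$. On the set $\|\tau-\tau^\circ\|<2$, every $j\ne i$ has $\|\tau-\tau_j\|>3$, so its bracketed term is negative.

**(2)** If the reply computed without $F_i$ has $\|z-z_i\|>\nu$, the two proximal objectives agree near it. By convexity, they have the same minimizer and the same value there.

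**(3)** Without $F_i$, the proximal objective depends on $z$ only through $\|z\|$, $\|P_iz\|$ and $\|z-v_z\|$, once the inactive terms are dropped. It is nondecreasing in each. The orthogonal projection onto $\operatorname{span}(v_z,P_iv_z)$ commutes with $P_i$ and fixes $v_z$, so it increases none of these norms. The $z$-part of the reply therefore lies in this span. The whole reply is determined by the query and $P_iv_z$.

*Locating $z_i$.* In the basis given by $O_i$, problem (5) splits into two-dimensional problems. The one with angle $\vartheta_j$ has off-diagonal Hessian entry $\frac12\sin\vartheta_j$ and determinant
$$\sin^2(\vartheta_j/2)+2\mu+\mu^2=\frac{|1-we^{\mathrm i\vartheta_j}|^2}{4w}=\frac{(1-w^2)^2}{4w|1+w\omega_j|^2}.$$
Also $\sin\vartheta_j=(1-w^2)\operatorname{Im}\omega_j/|1+w\omega_j|^2$. Let $\Omega$ be diagonal, with each $\operatorname{Im}\omega_j$ repeated $6q$ times. Solving the two-dimensional systems gives
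$$O_i^Tz_i''=-\frac{2w}{1-w^2}\,\Omega\,O_i^Ty_0,\qquad\frac{2w}{1-w^2}\|y_0\|\ge\frac1{32}.\tag{S-3}$$
The inequality uses $(1-w^2)/(2w)=2(1+\mu)\sqrt{\mu(2+\mu)}\le4\sqrt\mu$.

*Revealing $O_i$ gradually.* Suppose $O_i^T$ has been revealed on a subspace $\mathcal E_i$. Conditionally, its remaining part is a uniform isometry from $\mathcal E_i^\perp$ to $(O_i^T\mathcal E_i)^\perp$.

Prepare independent standard Gaussian vectors $\xi_{i,0},\dots,\xi_{i,2q}\in\mathbb R^m$. To reveal $O_i^T$ on a new unit vector orthogonal to $\mathcal E_i$, use the normalized projection of the next unused $\xi_{i,l}$ onto $(O_i^T\mathcal E_i)^\perp$. To reveal $O_i$ on a new vector, use separate randomness in the same way. This produces independent Haar matrices under any adaptive order of requests.

Begin with $O_i^Ty_0=\|y_0\|\xi_{i,0}/\|\xi_{i,0}\|$. At a call with index $i$, reveal $O_i^T$ on the two halves of $v_z$. Multiply both results by $\cos\Theta$ and by $\sin\Theta$, and reveal $O_i$ on the four products.

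This determines $P_iv_z$, and hence the reply without $F_i$. Both halves of its $z$-part lie in $\mathcal E_i$. It also determines whether the call is a hit, because $O_i^Tz_i'$ and $O_i^Tz_i''$ are functions of $O_i^Ty_0$. At the first hit of $i$, or after $q$ calls with index $i$, reveal the rest of $O_i$.

Until then, induction on the number of calls shows that $O_i^T\mathcal E_i$ is contained in
$$\mathcal K_i=\Big\{\sum_{l=0}^{2q}p_l(\Theta)\xi_{i,l}:\ p_l\text{ real trigonometric polynomials of degree at most }q\Big\}.$$
By (S-3), a hit within the first $q$ calls with index $i$ implies
$$\operatorname{dist}(\Omega\xi_{i,0},\mathcal K_i)\le32\nu\|\xi_{i,0}\|.\tag{S-4}$$
The events (S-4) are independent over $i$, and each has probability at most $\nu^{m/20}$ by Lemma S-3.

At most $n'$ indices receive more than $q$ calls. If more than $2n'$ indices are hit, then (S-4) holds for at least $n'$ indices. A union bound over sets of indices completes the proof. ∎

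## S-7 Technical Lemmas

**Lemma S-1.** *Let $c_1$ be a small enough absolute constant, and let the $\hat s_t$ be arbitrary vectors of norm at most $1$. Then, for $1\le i\le n$,*
$$|F_0|\le T,\quad\|\nabla F_0\|\le\sqrt T,\quad|F_i|\le1,\quad\|\nabla F_i\|\le1,\quad\|\nabla^2F_0\|_2,\ \|\nabla^2F_i\|_2\le1/8.$$

*Proof.* The functions $\alpha_t$, $\Psi_t$ and $\beta_t=\langle\theta_{i,t},\bar u_t\rangle$ depend only on $u_t$. They and their first two derivatives are bounded by absolute constants. The bounds on the separable function $F_0$ follow.

Define $Z_{T+1}=0$ and $Z_t=(1-\Psi_t)\beta_t+\Psi_tZ_{t+1}$. Then $|Z_t|\le3/2$ and $F_i=-c_1Z_1$. The function $1-\Psi_t$ is nonnegative with bounded Hessian, so $\|\nabla\Psi_t\|^2\le C(1-\Psi_t)$. Consequently
$$\nabla_tZ_1=\Big(\prod_{l<t}\Psi_l\Big)\big[(1-\Psi_t)\nabla\beta_t+(Z_{t+1}-\beta_t)\nabla\Psi_t\big]$$
has squared norm at most $C\lambda_t$. Since $\sum_t\lambda_t\le1$, we get $\|\nabla Z_1\|\le C$. The same argument bounds every $\nabla Z_t$.

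The diagonal blocks of $\nabla^2Z_1$ have spectral norm at most $C$. The part of block row $t$ to the right of the diagonal is $(\prod_{l<t}\Psi_l)\nabla\Psi_t\,\nabla Z_{t+1}^T$. Its squared Frobenius norm is at most $C\lambda_t$. Summing over $t$ gives $\|\nabla^2Z_1\|_2\le C$. ∎

The next lemma is a discrete form of the classical fact that a polynomial's geometric mean on the unit circle is at least the modulus of its leading coefficient.

**Lemma S-2.** *For every trigonometric polynomial $p$ of degree at most $q$, there is a set $I\subseteq\{1,\dots,M\}$ with $|I|\ge M/2$ such that*
$$\prod_{j\in I}|\operatorname{Im}\omega_j-p(\vartheta_j)|\ge11^{-|I|}.$$

*Proof.* The definition of $w$ gives $\cosh(\frac12\ln w)=1+\mu$. Hence $\ln(1/w)\le4/\sqrt\kappa$ and $w^q\ge1/e$. It also gives $(1-w)^2\ge8w\mu\ge1/\kappa$.

Write $p(\vartheta)=\sum_{|l|\le q}p_le^{\mathrm il\vartheta}$ and define
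$$R(\omega)=(\omega^2-1)(\omega+w)^q(1+w\omega)^q-2\mathrm i\omega\sum_{|l|\le q}p_l(\omega+w)^{q+l}(1+w\omega)^{q-l}.$$
This polynomial has degree $d_0=2q+2$ and leading coefficient $w^q$. Moreover,
$$|\operatorname{Im}\omega_j-p(\vartheta_j)|=\frac{|R(\omega_j)|}{2|1+w\omega_j|^{2q}}.$$
Reflect the roots outside the unit disk into it. On the unit circle, this gives $|R(\omega)|\ge w^q\prod_{l\le d_0}|\omega-\zeta_l|$ with all $|\zeta_l|\le1$. For each $l$, delete a node $\omega_{j(l)}$ closest in argument to $\zeta_l$. Let $I$ index the remaining nodes, so that $|I|\ge M-d_0\ge M/2$.

Write $x=\zeta_l/\omega_{j(l)}=|x|e^{\mathrm is}$ with $|s|\le\pi/M$. Then
$$1-|x|\le|1-x^M|,\qquad|1-e^{\mathrm is}|\le|1-e^{\mathrm iMs}|\le2|1-x^M|.$$
It follows that
$$\prod_{j\ne j(l)}|\omega_j-\zeta_l|=\frac{|1-x^M|}{|1-x|}\ge\frac13,$$
where the ratio is read as $M$ if $x=1$. Each factor is at most $2$, so $\prod_{j\in I}|\omega_j-\zeta_l|\ge3^{-d_0}$.

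Since $\prod_{j\le M}|1+w\omega_j|=|1-(-w)^M|\le2$, we also have
$$\prod_{j\in I}|1+w\omega_j|\le2(1-w)^{-d_0}\le\kappa^{d_0}.$$
The product in the statement is therefore at least $(w^q/2)^{|I|}(3\kappa)^{-d_0^2}$. As $|I|\ge d_0^2\log_2(3\kappa)$, this is at least $(4e)^{-|I|}\ge11^{-|I|}$. ∎

**Lemma S-3.** *If $\nu$ is below a small absolute constant, the event (S-4) has probability at most $\nu^{m/20}$.*

*Proof.* Drop the index $i$, and split each $\xi_l$ into $M$ blocks of length $6q$. Let $X_j$ be the squared distance from block $j$ of $\xi_0$ to the span of the corresponding blocks of $\xi_1,\dots,\xi_{2q}$. The $X_j$ are independent $\chi^2_{4q}$ variables, and
$$\Big\|\Omega\xi_0-\sum_lp_l(\Theta)\xi_l\Big\|^2\ge\sum_j|\operatorname{Im}\omega_j-p_0(\vartheta_j)|^2X_j.$$
By Lemma S-2 and the AM–GM inequality, the right side is at least $\frac M{242}(\prod_{j\in I}X_j)^{1/|I|}$ for some $I$ with $|I|\ge M/2$.

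Put $\beta=512\nu$. If (S-4) holds and $\|\xi_0\|^2\le m/\beta$, then some such $I$ satisfies
$$\prod_{j\in I}\frac{X_j}{6q}\le\beta^{|I|}.$$
We have $\mathbb EX_j^{-q}=2^{-q}(q-1)!/(2q-1)!\le(2q)^{-q}$. For a fixed $I$, Markov's inequality bounds the probability of the last display by $(3\beta)^{q|I|}\le(3\beta)^{m/12}$.

There are at most $2^M\le4^{m/12}$ sets $I$. Also $\mathbb Ee^{\|\xi_0\|^2/4}=2^{m/2}$. The probability of (S-4) is thus at most
$$(12\beta)^{m/12}+2^{m/2}e^{-m/(4\beta)}\le\nu^{m/20}$$
for small $\nu$. ∎

**Lemma S-4 (Pinelis [24, Theorem 3.5]).** *Let $X_1,\dots,X_N$ be martingale differences in a Euclidean space, with $\|X_l\|\le c_l$ almost surely for constants $c_l$. Then, for all $x>0$,*
$$\Pr\Big(\Big\|\sum_lX_l\Big\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2\sum_lc_l^2}\Big).$$
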